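# The Price of Monotonicity in Dynamic Social Choice Vanishes at Five Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a social choice Markov decision process, preferences react to past winners, and a designer maximizes a reward subject to voting axioms. We ask how much reward the axioms take from the designer when the electorate is large, and find a sharp threshold for monotonicity. With five or more alternatives, the loss tends to zero for almost every transition model, even if anonymity and Pareto optimality are also required. Indeed, a rule with all three properties can produce any prescribed eventually periodic sequence of winners for exponentially many rounds. For Lipschitz rewards, a nearly optimal such rule can be computed with sublinearly many operations in the number of voters. With two, three or four alternatives, monotonicity causes a constant loss on an open set of models.

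## 1 Introduction

Voting axioms are meant to tie collective decisions to the wishes of the voters. This matters most when whoever picks the voting rule has goals of their own. Consider an advocacy group that polls its members every week on which campaign to run. Each campaign shifts the members' opinions, and the staff have a calendar of campaigns that they would like to follow. The members insist that all ballots be treated alike, that a unanimously beaten campaign never be chosen, and that extra support never turn a winner into a loser. Do these demands keep the staff from following their calendar?

**Axioms as restraints on a designer.** Parkes and Procaccia [9] model such situations by *social choice MDPs*. The states are preference profiles and the actions are alternatives, so a policy is a social choice function. For constant numbers of alternatives and voter types, they compute optimal policies under anonymous local axioms, ontoness and nondictatorship. They leave open the computation for other nonlocal axioms, of which monotonicity is their example.

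We ask a question that comes before computation. Call the drop in the designer's optimal value caused by an axiom its *price*.

> *In a large electorate, does monotonicity have any price at all?*

**Our results and techniques.** The answer depends on the number $m$ of alternatives.

Section 4 treats $m\ge5$. For almost every transition model, an anonymous, monotone and Pareto optimal rule can follow any eventually periodic calendar for exponentially many rounds (Theorem 4.4). The joint price of these axioms therefore vanishes, and they add nothing to the price of Condorcet consistency (Theorem 4.5). For Lipschitz rewards and $n$ voters, we compute such a rule, with value within $n^{-\Omega(1)}$ of the *unconstrained* optimum, using $O(n^{1/9})$ operations (Theorem 4.7). The axioms hold exactly and on every profile.

Section 5 shows that for $m\le4$ the price stays bounded away from zero on an open set of models, even if the policy need not be anonymous (Theorem 5.2).

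The number five arises as follows. Moving $a$ or $d$ in a ballot does not affect comparisons among the other alternatives. A monotone rule may thus use those comparisons as a clock that says when $a$ should replace a default winner $d$. Two alternatives $a,b$ must never be called on together, so their clocks must share a comparison. This takes two alternatives besides $a$, $b$ and $d$.

Section 6 adds neutrality, which restores a positive price for every $m$. Even so, for $m\ge5$ a neutral monotone rule can generically follow any finite calendar whose winners pass a local test.

**Related work.** The closest work is [9]. We do not solve its exact optimization problem on all instances; we obtain asymptotically optimal monotone policies on almost all of them. Boutilier and Procaccia [2] connect the model to distance rationalizability. Kulkarni and Neth [8] axiomatize its reward functions and note that optimal policies can violate Pareto optimality.

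Gast and Gaujal [5] show that MDPs with many particles have a deterministic limit, in which a fixed sequence of actions is optimal. Lemma 3.2 is a version of this principle. Our task is to realize such a sequence by one stationary rule that obeys the axioms everywhere. In smoothed social choice [11], by contrast, an axiom need only hold with high probability.

Our construction borrows the default winner from impartial selection, as studied by Holzman and Moulin [6]. Existence thresholds at four and five agents occur for different axioms in impartial ranking [3]. Keskin, Sanver and Tosunlu [7] make rules monotone by enlarging the set of winners, which a policy cannot do. Lemma 4.2 is the device behind Black's rule [1], and Lemma 4.6 adapts the generic projection method of embedding theory [10].

## 2 Preliminaries

### 2.1 Markov decision processes

Policies are deterministic and stationary, and rounds are numbered from $0$. Given a discount factor $\gamma\in(0,1)$ and an initial state $\hat s$, we write $V_\pi$ for the expected discounted reward of policy $\pi$.

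### 2.2 Social choice

There are $n$ agents and a set $A$ of $m\ge2$ alternatives. Let $\mathcal L$ be the set of rankings of $A$. A *social choice function* (SCF) maps each profile $s\in\mathcal L^n$ to a winner. To *raise* $a$ is to move it up one place in one ranking. We say that $b$ *dominates* $c$ if every agent prefers $b$ to $c$. An SCF is

- *monotone* if raising the winner never changes the winner;
- *anonymous* if permuting the agents never changes the winner;
- *neutral* if it commutes with permutations of $A$;
- *Pareto optimal* if it never elects a dominated alternative;
- *Condorcet consistent* if it elects the Condorcet winner (an alternative that beats each other one by a strict majority) whenever there is one.

We call an SCF *proper* if it is anonymous, monotone and Pareto optimal. For $n\ge2$, a proper SCF is also unanimous, onto and nondictatorial.

## 3 The Model

Each agent has one of $t$ types, and $m$ and $t$ are constants. When $a$ wins, agents update their rankings independently, those of type $\theta$ according to a stochastic matrix $P_{\theta,a}$. The tuple $P$ of these matrices is the *transition model*. "Almost every" refers to Lebesgue measure on such tuples. We consider models with positive entries, which form a set of full measure, and let $\kappa$ denote the smallest entry.

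The *census* $h(s)$ of a profile is the empirical distribution of its (type, ranking) pairs. It is a row vector with $D=t\cdot m!$ coordinates, and $\|\cdot\|$ is the $\ell_1$ norm. The *tally* $x[b,c]$ of a vector $x$ is its total mass on rankings with $b$ above $c$.

Fix a rational census $x_0$ in which every type is present and no alternative is dominated. The initial state $\hat s$ has census $x_0$, and $n$ grows through the sizes for which this is possible. Let $X$ be the set of distributions with the same type masses as $x_0$. Let $P_a$ be the block diagonal matrix with blocks $P_{\theta,a}$. Subtracting $\kappa$ from each entry of each block shows that
$$\|xP_a-yP_a\|\le(1-\kappa)\|x-y\|\qquad(x,y\in X).\tag{1}$$

Electing $a$ in state $s$ earns $r(h(s),a)$, where $r:X\times A\to[0,1]$. We call $r$ *regular* if it is continuous at every census with no tally equal to $1/2$. This covers Lipschitz rewards and both examples of [9]: electing a favorite alternative, and electing a Condorcet winner. We write $\mathrm{OPT}_n$ for the largest value of a policy, and $\mathrm{OPT}_n(\mathcal A)$ for the largest value under axioms $\mathcal A$.

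If the rankings in a random profile $S$ are independent and $y=\mathbb E\,h(S)$, then
$$\Pr\big[\|h(S)-y\|>\rho\big]\le\varepsilon_n(\rho):=2^D\exp(-n\rho^2/2),\qquad \mathbb E\|h(S)-y\|\le\sqrt{D/n}.\tag{2}$$
The first bound is Hoeffding's inequality applied to each set of coordinates. The second follows from Cauchy–Schwarz, since coordinate $j$ has variance at most $y_j/n$.

We couple all runs by giving each agent one independent random number per round. For a word $w=w_0\cdots w_{k-1}$ over $A$, let $S^w$ be the state reached when these winners are imposed. Its rankings are independent, and its expected census is
$$x^w=x_0P_{w_0}\cdots P_{w_{k-1}}.$$
Under any policy, the current state is $S^w$, where $w$ lists the past winners. A *schedule* is a sequence $u=u_0u_1\cdots$ of alternatives, and its *trajectory* is $x_k=x^{u_0\cdots u_{k-1}}$.

**Definition 3.1.** A policy $\pi$ *$\rho$-tracks* $u$ up to $T\le\infty$ if $\pi(\hat s)=u_0$, and $\pi(s)=u_k$ whenever $1\le k<T$ and $\|h(s)-x_k\|\le\rho$.

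By (2), such a policy departs from $u$ by round $k<T$ with probability at most $k\,\varepsilon_n(\rho)$.

For Lipschitz $r$, let $W(x)$ be the optimal value of the deterministic process $x\mapsto xP_a$ started at $x$. Put
$$Q(x,a)=r(x,a)+\gamma W(xP_a),\qquad \Delta(x,a)=W(x)-Q(x,a)\ge0.$$

**Lemma 3.2.** *Let $r$ be $L$-Lipschitz and let $\Lambda=L/\kappa$. Then $\Delta(\cdot,a)$ is $2\Lambda$-Lipschitz. If $\pi$ $\rho$-tracks $u$ up to $T$, then*
$$\mathrm{OPT}_n-V_\pi\le\sum_{k<T}\gamma^k\Delta(x_k,u_k)+\frac{\gamma^T+2\Lambda\sqrt{D/n}}{1-\gamma}+\frac{\varepsilon_n(\rho)}{(1-\gamma)^2}.$$

*Proof.* By (1), the deterministic reward of a fixed schedule is $\Lambda$-Lipschitz in the starting point. The same holds for $W$ and $Q$, which are suprema of such rewards.

Under any policy, with states $S_k$ and winners $U_k$, Bellman's equation and (2) give
$$\mathbb E\,W(h(S_k))\ge\mathbb E\,r(h(S_k),U_k)+\gamma\,\mathbb E\,W(h(S_{k+1}))-\Lambda\sqrt{D/n}.$$
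Hence $\mathrm{OPT}_n\le W(x_0)+\Lambda\sqrt{D/n}/(1-\gamma)$. Telescoping along $u$ gives
$$W(x_0)\le\sum_{k<T}\gamma^k\big(r(x_k,u_k)+\Delta(x_k,u_k)\big)+\frac{\gamma^T}{1-\gamma}.$$
Finally, the expected reward of $\pi$ in round $k<T$ is at least $r(x_k,u_k)-L\sqrt{D/n}-k\,\varepsilon_n(\rho)$. Combining the three bounds proves the lemma. $\square$

## 4 Five or More Alternatives

### 4.1 Prescribing winners

We begin with a static construction.

**Lemma 4.1.** *Let $m\ge5$ and $\rho>0$. Let the sets $K_a\subseteq X$, $a\in A$, satisfy*
$$|x[c,e]-y[c,e]|>2\rho\quad\text{for all }a\ne b,\ x\in K_a,\ y\in K_b,\ c\ne e.$$
*Then there is a proper SCF that elects $a$ at $s$ whenever $h(s)$ is within $\rho$ of a point of $K_a$ and no alternative is dominated in $s$. It is a function of the tallies that does not depend on $n$.*

*Proof.* Fix $d\in A$. Say that $a\ne d$ is *called* at $s$ if some $x\in K_a$ satisfies
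$$|h(s)[c,e]-x[c,e]|\le\rho\quad\text{for all distinct }c,e\notin\{a,d\}.$$
Raising $a$ or $d$ does not affect whether $a$ is called. Two alternatives $a,b$ are never both called, since a pair $c,e\notin\{a,b,d\}$ would contradict the hypothesis. Likewise, no alternative is called within distance $\rho$ of a point of $K_d$.

Let $f_0(s)$ be the alternative that dominates the most others, with ties broken in a fixed order that starts with $d$. Since domination is transitive, $f_0$ is Pareto optimal. Raising an alternative cannot lower its count or increase another's, so $f_0$ is monotone. Define
$$f(s)=\begin{cases}a&\text{if }f_0(s)=d\text{ and }a\text{ is called and undominated},\\ f_0(s)&\text{otherwise.}\end{cases}$$
This SCF is anonymous and Pareto optimal. If no alternative is dominated then $f_0(s)=d$, so $f$ elects the prescribed winners.

For monotonicity, let $f(s)=a$ and obtain $s'$ by raising $a$. There are three cases.

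1. *$a\ne d$ and $f_0(s)=a$.* Then $f_0(s')=a$, so $f(s')=a$.
2. *$a=d$.* Then $f_0(s)=f_0(s')=d$. An alternative called at $s'$ was called at $s$, so it was dominated at $s$. Raising $d$ leaves it dominated. Hence $f(s')=d$.
3. *$a\ne d$ and $f_0(s)=d$.* Then $a$ is called and undominated at both $s$ and $s'$. In particular, each alternative other than $a$ dominates the same set at $s'$ as at $s$. Thus $f_0(s')\in\{a,d\}$, and in either case $f(s')=a$. $\square$

**Lemma 4.2.** *Given an SCF $f$, let $f^C$ elect the Condorcet winner if there is one and agree with $f$ otherwise. If $f$ is proper, so is $f^C$.*

*Proof.* Anonymity is clear, and a Condorcet winner is undominated. Raising a Condorcet winner keeps it one. If there is none, raising $f(s)$ cannot make another alternative a Condorcet winner. $\square$

### 4.2 Following a schedule

We next show that a single tally typically identifies the entire past. A *history* is a finite word or a left-infinite periodic word $w=\cdots vvv$. In the second case, with $v=v_0\cdots v_{\ell-1}$, let $x^w$ be the fixed point in $X$ of $x\mapsto xP_{v_0}\cdots P_{v_{\ell-1}}$. It exists and is unique by (1).

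Call $P$ *generic* if the tallies $x^w[b,c]$, over all nonempty histories $w$ and ordered pairs $b\ne c$, differ from one another and from the tallies of $x_0$. None of them then equals $1/2$, because $x^w[b,c]\ne x^w[c,b]$.

**Lemma 4.3.** *Almost every $P$ is generic.*

*Proof.* There are countably many tallies, and each is a rational function of $P$. It suffices to show that none of the forbidden equalities holds identically.

Consider models in which, after $a$ wins, each agent keeps her ranking with probability $\lambda\in(0,1)$, and otherwise redraws it from a full-support distribution $q_a$. Put $\mu_a(b,c)=q_a[b,c]-\frac12=-\mu_a(c,b)$. Shifting mass between rankings that differ by an adjacent swap affects just one pair. So the numbers $\mu_a(b,c)$, one for each $a$ and each unordered pair, range over an open set.

If $w^{(0)},w^{(1)},\dots$ are the letters of $w$ read backwards, then, with $\lambda^\infty=0$,
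$$x^w[b,c]-\tfrac12=\lambda^{|w|}\big(x_0[b,c]-\tfrac12\big)+(1-\lambda)\sum_{j<|w|}\lambda^j\mu_{w^{(j)}}(b,c).$$
The coefficient of $\mu_a(b,c)$ is $(1-\lambda)\sum_{j:\,w^{(j)}=a}\lambda^j$. These functions of $\lambda$ determine $w$. If $w$ is nonempty, the variables that occur and their signs determine $(b,c)$. $\square$

**Theorem 4.4.** *Let $m\ge5$, let $P$ be generic, and let $u$ be eventually periodic. There are $\rho>0$ and a proper SCF, both independent of $n$, such that the SCF $\rho$-tracks $u$ forever. In particular, its winners follow $u$ for $\lfloor\exp(n\rho^2/4)\rfloor$ rounds with probability at least $1-2^D\exp(-n\rho^2/4)$.*

*Proof.* Write $u=pvvv\cdots$, where the length $\ell$ of $v$ is minimal. For $0\le i<\ell$, the points $x_{|p|+i+j\ell}$ converge as $j\to\infty$ to the point $z_i$ with history $\cdots vv\,v_0\cdots v_{i-1}$. These $\ell$ histories are distinct by minimality. The sets
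$$K_a=\{x_k:u_k=a\}\cup\{z_i:v_i=a\}$$
are compact. By genericity, for $a\ne b$ and each pair $(c,e)$, the $(c,e)$-tallies of $K_a$ and of $K_b$ form disjoint compact sets. So Lemma 4.1 applies for some $0<\rho<\kappa$.

For $k\ge1$, every tally of $x_k$ is at least $\kappa$. Hence no alternative is dominated within distance $\rho$ of $x_k$. None is dominated at $\hat s$ by assumption. The SCF of Lemma 4.1 therefore $\rho$-tracks $u$. $\square$

We can now show that the price vanishes. The second part allows the horizon to grow almost exponentially with the electorate.

**Theorem 4.5.** *Let $m\ge5$ and let $P$ be generic.*

1. *For every regular $r$ and every $\gamma$,*
$$\mathrm{OPT}_n-\mathrm{OPT}_n(\text{proper})\to0,\qquad \mathrm{OPT}_n(\text{Condorcet})-\mathrm{OPT}_n(\text{Condorcet, proper})\to0.$$
2. *If $r$ is Lipschitz and the discount factors $\gamma_n$ satisfy $\log\frac1{1-\gamma_n}=o(n)$, then*
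$$(1-\gamma_n)\big(\mathrm{OPT}_n-\mathrm{OPT}_n(\text{proper})\big)\to0.$$

*Proof.* For part 1, fix $T$, and let $F_T$ be the maximum of $\sum_{k<T}\gamma^kr(x_k,u_k)$ over words $u$ of length $T$. By (2), genericity and regularity, $r(h(S^w),a)\to r(x^w,a)$ in probability for each of the finitely many words $w$ of length less than $T$. (For the empty word the two are equal.) Hence
$$\limsup_n\mathrm{OPT}_n\le F_T+\gamma^T/(1-\gamma).$$
Extend a maximizing word periodically. Theorem 4.4 then gives $\liminf_n\mathrm{OPT}_n(\text{proper})\ge F_T$. Letting $T\to\infty$ proves the first limit.

With probability tending to one, each of these states $S^w$ also has the same Condorcet winner as $x^w$, or lacks one if $x^w$ does. For the second limit, restrict the maximum in $F_T$ to words that elect the Condorcet winner of $x_k$ whenever it exists. The upper bound then holds for Condorcet consistent policies, and Lemma 4.2 supplies the lower bound.

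For part 2, fix $\delta>0$. By compactness there is $M$ such that any $M+1$ points of $X$ include two within distance $\delta$. Given $\gamma$, take a schedule $u$ with $\Delta(x_k,u_k)=0$ for all $k$, and indices $j<l\le M$ with $\|x_j-x_l\|\le\delta$.

Let $u'$ play $u_0\cdots u_{j-1}$ and then repeat $u_j\cdots u_{l-1}$. Let $(y_k)$ be the sequence obtained from the points $x_0,\dots,x_{l-1}$ in the same way. By (1), the trajectory $(x'_k)$ of $u'$ satisfies
$$\|x'_{k+1}-y_{k+1}\|\le(1-\kappa)\|x'_k-y_k\|+\delta.$$
Thus $\|x'_k-y_k\|\le\delta/\kappa$. Since $\Delta(y_k,u'_k)=0$, we get $\Delta(x'_k,u'_k)\le2\Lambda\delta/\kappa$.

As $\gamma$ varies, only finitely many schedules $u'$ arise, so one radius $\rho$ serves for all of them in Theorem 4.4. By Lemma 3.2, the quantity in part 2 is at most
$$2\Lambda\delta/\kappa+2\Lambda\sqrt{D/n}+\varepsilon_n(\rho)/(1-\gamma_n).$$
Let $n\to\infty$ and then $\delta\to0$. $\square$

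### 4.3 A sublinear algorithm

For a rate of convergence, we need a lower bound on the radius in Lemma 4.1. Two things could make it small: distant censuses might have close tallies, and close censuses might be assigned different winners. The next lemma deals with the first problem. The idea is to perturb the model by conjugation, which moves all trajectories by one linear map.

**Lemma 4.6.** *For almost every $P$ and all sufficiently large $T$, all words $v,w$ of length at most $T$ and all $b\ne c$ satisfy*
$$|x^v[b,c]-x^w[b,c]|\ge m^{-3T}\|x^v-x^w\|.$$

*Proof.* The statement makes sense on the affine space $\mathcal Q$ of tuples of real matrices with unit row sums. Let $Z\subseteq\mathcal Q$ be the Borel set where it fails. Let $Y\subset\mathbb R^{\mathcal L}$ be the space of vectors with sum zero.

Given a tuple $B=(B_\theta)$ of invertible linear maps of $Y$, define a block diagonal map $G$ as follows. Its block $\theta$ acts as $B_\theta$ on $Y$ and fixes block $\theta$ of $x_0$. Then $G$ is invertible and preserves block sums. Hence
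$$P\mapsto P^B=(G^{-1}P_aG)_{a\in A}$$
is an affine bijection of $\mathcal Q$. It replaces each $x^w$ by $x^wG$.

Fix $P$, restrict $B$ to a ball, and suppose $y=x^v-x^w\ne0$. The blocks $y_\theta$ lie in $Y$, so $\|yG\|=O(\|y\|)$. Moreover,
$$(yG)[b,c]=\sum_\theta(y_\theta B_\theta)[b,c]$$
is a linear functional of $B$ with norm $\Omega(\|y\|)$, because a tally is a nonzero functional on $Y$. The implied constants do not depend on $y$. So the set of $B$ in the ball with $|(yG)[b,c]|<m^{-3T}\|yG\|$ has measure $O(m^{-3T})$.

There are $O(m^{2T})$ choices of $v,w,b,c$. By Borel–Cantelli, and since the ball was arbitrary, $P^B\notin Z$ for almost every $B$. By Fubini, some $B$ has $P^B\notin Z$ for almost every $P$. Affine bijections preserve null sets, so $Z$ is null. $\square$

Algorithm 1 deals with the second problem by reusing an earlier winner when the trajectory nearly repeats. The threshold for reuse halves in each round.

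**Algorithm 1**

1. Set $\beta=\gamma/(2m^3)$. Let $T$ be the largest integer with $\beta^T\ge n^{-1/3}$, and set $\delta=\gamma^T$.
2. For $k=0,\dots,T-1$:
   - If some $j<k$ has $\|x_j-x_k\|\le\delta2^{-k}$, set $u_k=u_j$.
   - Otherwise, find by enumeration a word of length $T$ with the largest deterministic discounted reward from $x_k$, and let $u_k$ be its first letter.
   - Set $x_{k+1}=x_kP_{u_k}$.
3. Return the SCF of Lemma 4.1, represented by the sets $K_a=\{x_k:k<T,\ u_k=a\}$ and the radius $\rho=\beta^T/2$.

**Theorem 4.7.** *Let $m\ge5$. For almost every $P$, every Lipschitz $r$, every fixed $\gamma$ and all sufficiently large $n$, Algorithm 1 returns a proper SCF $\pi$ with*
$$V_\pi\ge\mathrm{OPT}_n-O(n^{-\nu}),\qquad \nu=\frac{\log(1/\gamma)}{3\log(2m^3/\gamma)}.$$
*Given $P$ and $x_0$, it uses $O(n^{1/9})$ arithmetic operations and evaluations of $r$.*

*Proof.* We first show by induction on $k$ that if $j<k$ and $\|x_j-x_k\|\le\delta2^{-k}$, then $u_j=u_k$. In this situation $u_k$ was copied from some $i<k$ with $\|x_i-x_k\|\le\delta2^{-k}$. If $i\ne j$, then
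$$\|x_i-x_j\|\le\delta2^{-(k-1)}\le\delta2^{-\max(i,j)},$$
so $u_i=u_j$ by induction.

Points with different winners are therefore more than $\delta2^{-T}$ apart. By Lemma 4.6, for large $n$ their corresponding tallies differ by more than $\beta^T=2\rho$. So Lemma 4.1 applies. As $\rho<\kappa$ for large $n$, the output $\rho$-tracks $u$ up to $T$.

A winner $u_k$ found by enumeration has $\Delta(x_k,u_k)\le\delta/(1-\gamma)$. A copied winner traces back to an enumerated one through steps of total length at most $\sum_{k\ge1}\delta2^{-k}=\delta$. Hence $\Delta(x_k,u_k)=O(\delta)$ for all $k<T$. We have $\delta=O(n^{-\nu})$, $\nu<1/2$ and $\varepsilon_n(\rho)\le2^D\exp(-n^{1/3}/8)$. Lemma 3.2 now gives the bound on $V_\pi$.

The number of operations is $O(T^2m^T)$. Since $(2m^3)^T\le n^{1/3}$, we have $2^{T/3}m^T\le n^{1/9}$, which proves the last claim. $\square$

## 5 Four or Fewer Alternatives

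We now show that five alternatives are necessary. For a policy $\pi$ and distributions $\vec q=(q_1,\dots,q_n)$ on $\mathcal L$, let $p_a(\vec q)$ be the probability that $\pi$ elects $a$ when each agent $i$ draws independently from $q_i$.

An *$a$-move* is a vector $\mathbf 1_{\sigma'}-\mathbf 1_\sigma$, where the ranking $\sigma'$ is obtained from $\sigma$ by raising $a$. Let $\alpha_a$ be the sum of all $a$-moves.

**Lemma 5.1.** *Let $a\ne b$ and $\epsilon>0$. Let $q,z$ be distributions on $\mathcal L$ whose entries exceed $2\epsilon$, with $q-z=\epsilon(\alpha_b-\alpha_a)$. There is $\eta>0$, independent of $n$, with the following property. Suppose that for each $i$, the distributions $q_i$ and $z_i$ are within $\eta$ of $q$ and $z$ respectively, and induce the same distribution on rankings of $A\setminus\{a,b\}$. Then every monotone policy satisfies*
$$p_a(\vec q)+p_b(\vec z)\le1.$$

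*Proof.* Two rankings that agree on $A\setminus\{a,b\}$ are connected by adjacent swaps involving $a$ or $b$. So the $a$-moves and $b$-moves span the space of vectors that induce zero on rankings of $A\setminus\{a,b\}$.

The vector $(q_i-z_i)-(q-z)$ lies in this space and has norm at most $2\eta$. For small $\eta$, it is a combination of the moves with coefficients in $[-\epsilon,\epsilon]$. Consequently
$$q_i+\alpha'=z_i+\alpha''=:y_i,$$
where $\alpha'$ combines $a$-moves and $\alpha''$ combines $b$-moves, with all coefficients in $[0,2\epsilon]$.

Each ranking is the source of at most one $a$-move, and for small $\eta$ it has mass at least $2\epsilon$ under $q_i$. Thus $y_i$ is a distribution, which can be sampled by drawing from $q_i$ and then possibly raising $a$. Monotonicity gives $p_a(\vec q)\le p_a(\vec y)$. Similarly $p_b(\vec z)\le p_b(\vec y)$. Finally, $p_a(\vec y)+p_b(\vec y)\le1$. $\square$

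When $m=4$, the lemma requires an exact match of one tally, which two typical distributions will not have. We get around this with an auxiliary distribution that matches four others, each on a different pair.

**Theorem 5.2.** *Let $m\in\{2,3,4\}$. There are an anonymous Lipschitz reward and a nonempty open set of transition models on which, for every $\gamma$,*
$$\liminf_n\big(\mathrm{OPT}_n-\mathrm{OPT}_n(\text{monotone})\big)\ge\frac{\gamma^m}{m(1-\gamma^m)}.$$
*For $m\in\{3,4\}$, the same holds with Condorcet consistency imposed on both terms.*

*Proof.* Identify $A$ with $\mathbb Z_m$. Take a full-support distribution $z$ on $\mathcal L$. If $m\ge3$, choose it so that every alternative loses strictly to some other. For small $\epsilon>0$, put
$$q^a=z+\epsilon(\alpha_{a+1}-\alpha_a).$$
We have $\alpha_a[a,c]=(m-1)!$ for $c\ne a$, and the tallies of $\alpha_a$ not involving $a$ are zero. So $q^a-z$ has its unique largest tally at $(a+1,a)$, and the $q^a$ are distinct.

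We claim that for small $\eta>0$, if $\|q_i^a-q^a\|\le\eta$ for all $i$ and $a$, then every monotone policy satisfies
$$\sum_{a}p_a(\vec q^{\,a})\le m-1.\tag{3}$$
To see this, we find $z_i$ near $z$ that induces, for every $a$, the same distribution as $q_i^a$ on rankings of $A\setminus\{a,a+1\}$. If $m\le3$, take $z_i=z$. If $m=4$, we need
$$z_i[a+2,a+3]=q_i^a[a+2,a+3]\qquad(a\in\mathbb Z_4).$$
The distribution $z$ meets each condition up to an error of $\eta$. The four pairs are distinct, so we can correct the errors separately by shifting mass across adjacent swaps. This gives $\|z_i-z\|\le8\eta$. Lemma 5.1 now yields $p_a(\vec q^{\,a})+p_{a+1}(\vec z)\le1$ for each $a$. Summing over $a$ proves (3).

Shrink $\eta$ so that the closed balls of radius $2\eta$ around the $q^a$ are disjoint and, if $m\ge3$, contain no distribution with a Condorcet winner. Let $r(\cdot,a)$ be a Lipschitz function of the overall distribution of rankings, with values in $[0,1]$, that equals $1$ on the ball around $q^a$ and $0$ on the other balls. Take the open set of models in which every row of every $P_{\theta,a}$ is at distance less than $\eta$ from $q^{a+1}$.

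By (2), after $a$ wins, the next state lies in the ball around $q^{a+1}$ except with probability $\varepsilon_n(\eta)$. Say that a round *breaks the cycle* if its winner is not the previous winner plus one. Outside the exceptional event, a round $k\ge1$ pays $0$ if it breaks the cycle and $1$ otherwise. So the policy that maximizes the immediate reward earns the most possible in round $0$, and $1-o(1)$ in each later round.

Now take a monotone policy, and condition on the run through round $k$, with winner $a$. If the winners $a,a+1,\dots$ are imposed from then on, the rankings in round $k+j$ are independent, with laws within $\eta$ of $q^{a+j}$. By (3), for some $j\in\{1,\dots,m\}$, the policy fails to elect $a+j$ at that state with probability at least $1/m$.

The actual run agrees with the imposed one until the cycle is first broken. So with probability at least $1/m$, one of the rounds $k+1,\dots,k+m$ breaks it. Summing over $k=0,m,2m,\dots$ shows that the loss is at least $\frac1m\sum_{\ell\ge1}\gamma^{\ell m}-o(1)$, uniformly over monotone policies.

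Under Condorcet consistency, compare instead with the policy that maximizes the immediate reward among permitted winners. All winners are permitted inside the balls, so the same argument applies. $\square$

## 6 Neutrality

The rule of Lemma 4.1 singles out a default alternative. Forbidding such asymmetry does restrain the designer.

**Theorem 6.1.** *Let $m\ge2$, and let the reward be $1$ for electing a fixed alternative $a$ and $0$ otherwise. On a nonempty open set of models, for all $n$ and $\gamma$,*
$$\mathrm{OPT}_n-\mathrm{OPT}_n(\text{neutral, monotone})\ge\frac{\gamma}{2(1-\gamma)}.$$

*Proof.* Let $\tau$ exchange $a$ with some $b\ne a$, and let $\omega$ be uniform on $\mathcal L$. For small $\epsilon$, Lemma 5.1 applies to $q=\omega+\frac\epsilon2(\alpha_b-\alpha_a)$ and $z=\tau q$. If each $q_i$ is within $\eta$ of $q$, we may take $z_i=\tau q_i$. Neutrality gives $p_b(\vec z)=p_a(\vec q)$, so $p_a(\vec q)\le1/2$.

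Take the models whose rows are all at distance less than $\eta$ from $q$. A neutral monotone policy then earns at most $1/2$ in expectation in each round $k\ge1$, while the constant policy earns $1$. $\square$

This example uses an alternative that one rival outperforms across the board. Excluding such alternatives gives the designer back control. Call $a$ *competitive* at $x$ if, for every $c\ne a$, at least two alternatives $e\notin\{a,c\}$ satisfy $x[a,e]>x[c,e]$. This is a local condition, related to weighted covering [4].

**Theorem 6.2.** *Let $m\ge5$, let $P$ be generic, and let the tallies of $x_0$ be distinct. Let $T<\infty$, and suppose that $u_k$ is competitive at $x_k$ for every $k<T$. Then, for some $\rho>0$ independent of $n$, a neutral, monotone and Pareto optimal SCF $\rho$-tracks $u$ up to $T$.*

*Proof.* Choose $\rho$ so that the tallies $x_k[b,e]$, $k<T$, exceed $\rho$ and are more than $2\rho$ apart. Let $\mathcal K$ consist of the pairs $(\tau x_k,\tau u_k)$, for $k<T$ and all permutations $\tau$ of $A$. Say that $a$ *challenges* $d\ne a$ at a census $z$ if some $(y,a)\in\mathcal K$ satisfies
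$$z[b,e]\le y[b,e]+\rho\quad\text{for all distinct }b,e\text{ with }b\ne a,\ e\ne d.$$

We claim that if $a$ challenges $d$, then no $c\ne a$ challenges $a$ or $d$. Suppose otherwise, with witnesses $(y,a)=(\tau x_k,\tau u_k)$ and $(y',c)=(\tau'x_l,\tau'u_l)$.

The set $E=A\setminus\{a,c,d\}$ has at least two elements. On each pair in $E$, the tallies of both $y$ and $y'$ are within $\rho$ of that of $z$. By the choice of $\rho$, it follows that $k=l$ and that $\tau^{-1}$ and $\tau'^{-1}$ agree on $E$. Hence $y'[c,e]=y[a,e]$ for $e\in E$. The two challenges then give
$$y[a,e]-\rho\le z[c,e]\le y[c,e]+\rho\qquad(e\in E).$$
But $a$ is competitive at $y$, so some $e\in E$ has $y[a,e]>y[c,e]$, and this difference exceeds $2\rho$. The contradiction proves the claim.

At a profile $s$, let $d$ be the top choice of agent 1. Elect the challenger of $d$ at $h(s)$ if there is one, and $d$ otherwise. This SCF is well defined by the claim, and it is neutral. It is Pareto optimal, since $d$ is undominated and a challenger $a$ has $h(s)[b,a]\le y[b,a]+\rho<1$ for all $b\ne a$.

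If $d$ wins, raising it keeps it at the top for agent 1 and creates no challenge to it. If a challenger $a$ wins, raising it preserves its challenge to $d$. The top choice of agent 1 is then $d$ or $a$, and by the claim $a$ wins in either case. So the SCF is monotone.

Finally, within $\rho$ of $x_k$, the alternative $u_k$ challenges every other one. By the claim, it wins whatever agent 1 reports. $\square$

## 7 Discussion

We close with the limits of these results and some open questions.

**What the axioms guarantee.** With five or more alternatives and a generic model, the members of the advocacy group can check that the rule is anonymous, monotone and Pareto optimal, and the staff can still follow their calendar. Condorcet consistency restricts the calendar, and so does neutrality in the presence of monotonicity.

**Knowledge of the model.** Our rules are tailored to $P$, but they tolerate small errors. If each row of $P$ changes by at most $\rho\kappa/2$, then by (1) the trajectory moves by at most $\rho/2$, so the rule of Theorem 4.4 still $\rho/2$-tracks its schedule. However, $\rho$ may be very small, and we make no claim about an electorate of any particular size. Nor do we claim that the exponent in Theorem 4.7 is optimal.

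**Longer horizons.** Theorem 4.5 covers every subexponential horizon. Over longer ones the process can leave its schedule, and the rule would need to guide it back. The price under long-run average reward remains open.

**Further axioms.** The rule of Theorem 6.2 gives agent 1 a special role. We do not know whether that theorem holds for anonymous neutral rules that may declare ties. We also do not know whether Condorcet consistency can be replaced by Smith consistency in Theorem 4.5.
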